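# The Regret Exponent of Markov Prediction under Substitution Noise via Approximate Suffix Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal predictors can match the best order-$d$ Markov predictor on an arbitrary binary sequence that is observed through random bit flips. Known regret bounds treat the $2^d$ contexts separately, and they are vacuous when $2^d$ exceeds the sequence length $n$. We determine the exponential order of the minimax regret for every noise level and every ratio $\beta=(\ln n)/d$. The result holds for all smooth losses, including squared-error prediction, squared-error filtering and compression of the noisy stream. The exponent is an explicit function of $\beta$ with five regimes, and counting contexts is optimal only when $n\ge(2/\rho)^d$ or the regret is essentially linear, where $\rho$ is the correlation between a bit and its noisy copy. One online algorithm based on approximate suffix matching attains the exponent for all orders at once. For the Hamming loss, we determine the exponent above an explicit critical ratio.

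## 1. Introduction

Markov predictors are a basic benchmark for sequence prediction, filtering and compression (Feder et al., 1992). In many applications the past is seen only through noise. Weissman & Merhav (2001) formalise this situation: the clean sequence is arbitrary, each bit is flipped at random, and the learner competes with predictors that read the same noisy stream. For Markov predictors of order $d$, this approach gives regret $\mathcal O(2^d\ln n)$ under the squared loss and $\mathcal O(\sqrt{2^dn})$ under the Hamming loss. To our knowledge, the true joint dependence on $n$ and $d$ has remained open.

These bounds come from *exact matching*, where a round is informative only for later rounds with the same context. Noise makes this wasteful. Suppose that a passage of 100 bits occurs twice and that each bit is flipped with probability $0.2$. The two noisy copies coincide with probability below $10^{-16}$. They are still visibly related, since they differ in about 32 positions instead of 50.

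Kim & Walder (2018) exploit this effect in prediction suffix trees. Each stored string votes on the next symbol, with a weight that decays exponentially in its Hamming distance from the current suffix. Their guarantee is relative to other predictors of the same form. It does not say how many strings are needed to match an arbitrary Markov predictor, or what regret is unavoidable.

In this paper, we show that approximate matching is minimax optimal at the exponential scale, and we compute the regret. For every smooth loss, when $(\ln n)/d$ converges to a positive limit, the minimax regret is

$$e^{o(d)}\,\inf_{s\ge0}\big(n\,e^{d\psi(s)}\big)^{1/(1+s)},\qquad
\psi(s)=\begin{cases}\ln\dfrac{(1+\rho)^{1+s}+(1-\rho)^{1+s}}{2},&0\le s\le1,\\[2mm] s\ln\big(1+\rho^{2/s}\big),&s\ge1.\end{cases}\tag{1}$$

For example, with 20% noise and $d=\log_2n$, the earlier bound is linear in $n$, whereas the minimax regret is about $n^{0.72}$. The result is statistical, and we do not claim that the algorithm is computationally efficient.

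Section 2 describes the problem. In Section 3, we derive the algorithm and its regret bound. In Section 4, we show that the bound has the optimal exponent, and Section 5 evaluates it numerically.

## 2. Background

Let $\mathbf x=(x_t)_{t\in\mathbb Z}$ be a fixed sequence over $\{-1,+1\}$, and write $\mathbf x_i^j$ for $x_i,\dots,x_j$. The noisy bit $Z_t$ equals $-x_t$ with a known probability $\delta\in(0,1/2)$ and $x_t$ otherwise, independently over $t$. Put $\rho=1-2\delta$.

In round $t=1,\dots,n$, the learner sees $(Z_\tau)_{\tau<t}$, chooses an action $a_t$, and suffers the unobserved loss $L(a_t,x_t)$. Its regret is

$$\mathrm{Reg}_{n,d}(\mathbf x)=\mathbb E\sum_{t=1}^nL(a_t,x_t)-\min_f\ \mathbb E\sum_{t=1}^nL\big(f(\mathbf Z_{t-d}^{t-1}),x_t\big),$$

where $f$ ranges over all maps from $\{\pm1\}^d$ to actions. The comparator $f$ may thus be tuned to the whole clean sequence, but not to the realised noise. The minimax regret $R(n,d)$ is the infimum over learners of $\sup_{\mathbf x}\mathrm{Reg}_{n,d}(\mathbf x)$.

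Extend $L(a,\cdot)$ affinely to the real line, and let $\Phi(m)=\max_a\{-L(a,m)\}$ for $m\in[-1,1]$. We call the loss *smooth* if $\Phi$ is twice continuously differentiable with $0<\lambda\le\Phi''\le\Lambda$, and each $m$ has an action $a(m)$ with

$$-L(a(m),y)=\Phi(m)+\Phi'(m)(y-m)\quad\text{for all }y.\tag{2}$$

Let $h$ be the binary entropy in nats. Three standard problems are smooth:

- **Squared-error prediction.** Here $L(a,x)=(a-x)^2$ and $\Phi(m)=m^2-1$.
- **Compression of the noisy stream.** The action is a distribution for $Z_t$, the loss is the expected code length, and $\Phi(m)=-h((1+\rho m)/2)$.
- **Squared-error filtering.** The action is a map from $Z_t$ to an estimate of $x_t$, and $\Phi(m)=-(1-m^2)(1-\rho^2)/(1-\rho^2m^2)$.

The Hamming loss $L(a,x)=(1-ax)/2$, with $a\in[-1,1]$, is not smooth. We write $R_{\rm Ham}(n,d)$ for its minimax regret.

On a cube $\{\pm1\}^D$, the symbol $\mathbb E_z$ denotes the uniform average. Densities and norms are relative to the uniform measure unless stated otherwise. The density of a point mass at $u$ is $\Delta_u$, the characters are $\chi_S(z)=\prod_{i\in S}z_i$, and the Hellinger distance is given by $H^2(p,q)=\mathbb E_z(\sqrt p-\sqrt q)^2$. The letter $c$ denotes constants that depend only on $\delta$ and the loss.

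## 3. Markov Prediction with Approximate Suffix Matching

For strings $u,z\in\{\pm1\}^D$ at Hamming distance $k$, define the matching weight

$$\omega(u,z)=\prod_{i=1}^D(1+\rho u_iz_i)=(1+\rho)^D\Big(\frac{\delta}{1-\delta}\Big)^k.$$

The noise operator $T=T_\rho$ is given by $TP(z)=\mathbb E_uP(u)\omega(u,z)$. It maps the density of a clean string to the density of its noisy copy, and $T\chi_S=\rho^{|S|}\chi_S$.

A density $Q$ on pairs $(u,y)\in\{\pm1\}^d\times\{\pm1\}$ defines the prediction function

$$m_Q(z)=\frac{\sum_{u,y}Q(u,y)\,\omega(u,z)\,y}{\sum_{u,y}Q(u,y)\,\omega(u,z)}.\tag{3}$$

This is a normalised form of the vote of Kim & Walder, with the decay rate set by the channel. A best Markov predictor always has the form $a(m_Q)$. We will show that such functions can be described with far fewer than $2^d$ parameters.

For $d,j\ge1$, let $\mathcal C_{d,j}$ be a smallest set of densities on $\{\pm1\}^{d+1}$ such that every density $P$ has some $Q\in\mathcal C_{d,j}$ with $H^2(TP,TQ)\le2^{-j}$. Algorithm 1 aggregates all of them, so it needs neither the order nor the horizon.

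**Algorithm 1** Online learning with approximate suffix matching.

1. Set $\eta=\rho^2/(4\Lambda)$. For all $d,j\ge1$, create an expert for each $Q\in\mathcal C_{d,j}$, with weight $w_Q=2^{-d-j}/|\mathcal C_{d,j}|$.
2. **for** $t=1,2,\dots$ **do**
3. &emsp;Compute $m_{Q,t}=m_Q(\mathbf Z_{t-d}^{t-1})$ for each expert, using its own order $d$.
4. &emsp;Play $a(m_t)$, where $\Phi'(m_t)=\sum_Qw_Q\Phi'(m_{Q,t})\big/\sum_Qw_Q$.
5. &emsp;Receive $Z_t$ and multiply each $w_Q$ by $\exp\{-\eta L(a(m_{Q,t}),Z_t/\rho)\}$.
6. **end for**

**Theorem 1** (upper bound). *Let the loss be smooth. For every sequence $\mathbf x$, all $n,d\ge1$ and every $s\ge0$, Algorithm 1 satisfies*

$$\mathrm{Reg}_{n,d}(\mathbf x)\le c\,(d+\ln n)^2\,\big(n\,e^{d\psi(s)}\big)^{1/(1+s)}.$$

*Proof.* We first compare the algorithm with one expert. View $L(a(m),y)$ as a function of $\vartheta=\Phi'(m)$. By Eq. 2, its first derivative is $m-y$ and its second derivative is $1/\Phi''(m)\ge1/\Lambda$. For $y=\pm1/\rho$ we have $|m-y|\le2/\rho$, so $e^{-\eta L}$ is concave in $\vartheta$.

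By Jensen's inequality, round $t$ multiplies the total weight by at most $\exp\{-\eta L(a(m_t),Z_t/\rho)\}$. The total weight starts at one and always dominates the weight of a single expert. Hence, for $Q\in\mathcal C_{d,j}$,

$$\sum_{t=1}^n\Big(L(a(m_t),Z_t/\rho)-L(a(m_{Q,t}),Z_t/\rho)\Big)\le\frac{(d+j)\ln2+\ln|\mathcal C_{d,j}|}{\eta}.\tag{4}$$

The variable $Z_t/\rho$ has mean $x_t$ and is independent of the past. In expectation, Eq. 4 therefore holds for the true losses.

Next we compare the expert with the best Markov predictor. Let $P$ be the empirical density of the strings $\mathbf x_{t-d}^t$, $1\le t\le n$. Let $p=TP$ and $b(z)=(p(z,+)+p(z,-))/2$. A Markov predictor $f$ has expected loss $n\,\mathbb E_z[b\,L(f,m_P)]$. This is minimised by $f=a(m_P)$, and by Eq. 2 the excess loss of $a(m_Q)$ is at most $\frac{\Lambda n}2\mathbb E_z[b\,(m_P-m_Q)^2]$.

Let $\phi$ be the angle of the vector $v=(\sqrt{p(z,+)},\sqrt{p(z,-)})$, and define $v'$ and $\phi'$ from $TQ$ in the same way. Then $\rho m_P(z)=\cos2\phi$ and $|v|^2=2b(z)$. We have $|\cos2\phi-\cos2\phi'|\le2|\sin(\phi-\phi')|$ and $|v|\,|\sin(\phi-\phi')|\le|v-v'|$. It follows that

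$$\mathbb E_z\big[b\,(m_P-m_Q)^2\big]\le\frac4{\rho^2}H^2(TP,TQ).\tag{5}$$

Combining Eq. 4 and Eq. 5 gives, for every $j\ge1$,

$$\mathrm{Reg}_{n,d}(\mathbf x)\le c\,\big(d+j+\ln|\mathcal C_{d,j}|+n2^{-j}\big).$$

Finally, let $D=d+1$, $N=\lceil(ne^{D\psi(s)})^{1/(1+s)}\rceil$ and $\gamma=N/n$. Since $0\le\psi(s)\le(1+s)\ln2$, we have $N\le4(ne^{d\psi(s)})^{1/(1+s)}$. Let $c_0$ be the constant of Lemma 4 below.

If $c_0D\gamma>1/2$, the theorem follows from the trivial regret bound $2\Lambda n$. Otherwise, choose $j$ with $c_0D\gamma\le2^{-j}<2c_0D\gamma$. Then $j\le\log_2n$ and $n2^{-j}\le2c_0DN$, and Lemma 4 gives $\ln|\mathcal C_{d,j}|\le c_0N(D+\ln n)^2$. □

**Corollary 1.1.** *For all $n,d\ge1$ and $s\ge0$,*

$$R_{\rm Ham}(n,d)\le c\,(d+\ln n)\sqrt n\,\big(n\,e^{d\psi(s)}\big)^{1/(2+2s)}.$$

*Proof.* Take $N$ and $\gamma$ as above. We may assume $\gamma\le1$. Use the experts $\operatorname{sign}(m_Q)$, with $Q$ in the set $\mathcal C$ of Lemma 4. By Eq. 5, one of them has excess loss at most $n\,\mathbb E_z[b\,|m_P-m_Q|]\le cn\sqrt{D\gamma}$. The losses $L(\cdot,Z_t/\rho)$ are linear with range $1/\rho$, so exponential weights adds at most $\rho^{-1}\sqrt{(n/2)\ln|\mathcal C|}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). □

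It remains to bound the size of the covers. The difficulty is the denominator of Eq. 3, which the clean sequence can make exponentially small on parts of the cube. The next two lemmas show that this costs little: the uniform density is essentially the worst case.

**Lemma 2.** *For every density $P$ on $\{\pm1\}^D$ and every $s\in[0,1]$,*

$$\mathbb E_{U\sim P}\,\mathbb E_z\frac{\omega(U,z)^{1+s}}{TP(z)^s}\le\Big(1+D\ln\frac1{1-\rho}\Big)e^{D\psi(s)}.$$

The proof is in Appendix A.

**Lemma 3.** *Let $P$ be a density on $\{\pm1\}^D$, and let $V(\varphi)=\mathbb E_z[(T(P\varphi))^2/TP]$ for $\varphi\in L^2(P)$. Let $\mathcal S$ be a family of subsets of $\{1,\dots,D\}$, and let $(\varphi_k)$ be an orthonormal basis of the orthogonal complement of $\{\chi_S:S\in\mathcal S\}$ in $L^2(P)$. Then $V(\varphi)\le\|\varphi\|_{L^2(P)}^2$ for all $\varphi$, and*

$$\sum_kV(\varphi_k)\le\sum_{S\notin\mathcal S}\rho^{2|S|}.$$

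The proof is in Appendix B. Together, the two lemmas yield the covering bound used in Theorem 1.

**Lemma 4.** *There is a constant $c_0\ge1$, depending only on $\delta$, with the following property. Let $s\ge0$, $\gamma\in(0,1]$ and an integer $N\ge1$ satisfy $N^s\gamma\ge e^{D\psi(s)}$. Then there is a set $\mathcal C$ of densities on $\{\pm1\}^D$ with*

$$\ln|\mathcal C|\le c_0N\big(D+\ln(N/\gamma)\big)^2$$

*such that every density $P$ has some $Q\in\mathcal C$ with $H^2(TP,TQ)\le c_0D\gamma$.*

The proof is in Appendix C. For $s\le1$, each $Q$ is simply a dictionary of $N$ stored strings. For $s>1$, dictionaries are combined with low-degree corrections.

## 4. The Exact Exponent

We now evaluate the infimum in Eq. 1 and show that no learner does better. For $s\in[0,1]$, let

$$\delta_s=\frac{\delta^{1+s}}{\delta^{1+s}+(1-\delta)^{1+s}}.$$

Differentiation gives the following identities, where $\psi'(1)$ means the left derivative:

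$$\psi'(s)=(1-\delta_s)\ln(1+\rho)+\delta_s\ln(1-\rho),\qquad(1+s)\psi'(s)-\psi(s)=\ln2-h(\delta_s).\tag{6}$$

Let $\alpha_1=\rho^2/(1+\rho^2)$, so that $h(\alpha_1)=\psi(1)+2\alpha_1\ln(1/\rho)$. Define the critical ratios

$$\beta_0=\ln2-h(\delta),\quad\beta_1=\ln2-h(\delta_1),\quad\beta_2=h(\alpha_1)+2\alpha_1\ln\tfrac1\rho,\quad\beta_3=\ln\tfrac2\rho.$$

They are increasing, as we check in Appendix D.4. Define

$$F(\beta)=\begin{cases}
\beta,&\beta\le\beta_0,\\
(1-r)\ln(1+\rho)+r\ln(1-\rho),\quad\text{where }h(r)=\ln2-\beta,\ r\le\tfrac12,&\beta_0\le\beta\le\beta_1,\\
\tfrac12\big(\beta+\ln(1+\rho^2)\big),&\beta_1\le\beta\le\beta_2,\\
h(\alpha),\quad\text{where }h(\alpha)+2\alpha\ln\tfrac1\rho=\beta,\ \alpha\le\tfrac12,&\beta_2\le\beta\le\beta_3,\\
\ln2,&\beta\ge\beta_3.
\end{cases}$$

**Theorem 5** (exact exponent). *Let $d\to\infty$ and $(\ln n)/d\to\beta\in(0,\infty)$. For every smooth loss,*

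$$\lim\frac1d\ln R(n,d)=F(\beta)=\inf_{s\ge0}\frac{\beta+\psi(s)}{1+s}.$$

*For the Hamming loss, if $\beta\ge\beta_{\rm Ham}:=2\beta_1-\ln(1+\rho^2)$, then*

$$\lim\frac1d\ln R_{\rm Ham}(n,d)=\frac{\beta+F(\beta)}2.$$

Appendix D contains the full proof, which we outline here. A learner may look further back than $d$ symbols, so it can outperform every Markov predictor. A lower bound therefore has to hide from the learner almost all of the structure that the comparator uses. We plant random words in a uniform sequence and bound the learner's total gain by the divergence of the noisy stream from uniform.

For $\beta<\beta_2$, the words come from a hidden dictionary. We split the noise operator into two parts. One part is of little use even to a learner who knows the dictionary, and the other has a small operator norm. The split is by Hamming distance for $\beta<\beta_1$ and by Fourier degree for $\beta\ge\beta_1$. For $\beta\ge\beta_2$, the last bit of each word is biased by a random homogeneous polynomial.

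## 5. Numerical Illustration

Table 1 evaluates the formulas of Section 4.

| $\delta$ | $\beta_0$ | $\beta_1$ | $\beta_{\rm Ham}$ | $\beta_2$ | $\beta_3$ | $R(n,\log_2n)$ |
|---|---|---|---|---|---|---|
| 0.1 | 0.53 | 0.90 | 1.10 | 1.22 | 1.32 | $n^{0.86}$ |
| 0.2 | 0.28 | 0.68 | 0.91 | 1.22 | 1.74 | $n^{0.72}$ |
| 0.3 | 0.12 | 0.38 | 0.54 | 0.94 | 2.32 | $n^{0.61}$ |

*Table 1.* Critical ratios in bits, and the minimax regret for a smooth loss when there are as many contexts as rounds. All values are rounded.

The exact matching guarantee $\mathcal O(\min\{n,2^d\ln n\})$ has exponent $\min\{\beta,\ln2\}$. The function $F$ is strictly smaller precisely on $(\beta_0,\beta_3)$. This interval extends beyond $\ln2$, so approximate matching still helps when there are exponentially many rounds per context.

The second regime has a simple reading. Among $n$ random contexts, the nearest one to a given string lies at distance about $rd$. The minimax regret is the matching weight $\omega$ at that distance.

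## 6. Related Work

Prediction of noisy individual sequences was developed by Weissman & Merhav (2001) and Weissman et al. (2001), and Weissman et al. (2007) reduce filtering to prediction. The unbiased loss estimate in Algorithm 1 comes from this line of work. Its bounds for Markov classes scale with the number of contexts, as do the noiseless bounds of Feder et al. (1992) and Willems et al. (1995). General results for smoothed adversaries scale with the VC dimension (Bhatt et al., 2023), which is again $2^d$ here. For the related problem of denoising (Weissman et al., 2005), Viswanathan & Ordentlich (2009) prove a lower bound for each fixed window length. Moon et al. (2016) observe empirically that sharing information between similar contexts permits longer windows.

We take approximate suffix matching from Kim & Walder (2018). The weight $\omega$ is also the smoothing kernel of Aitchison & Aitken (1976). The aggregation step follows Kivinen & Warmuth (1999), and the use of covers follows Yang & Barron (1999).

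Approximating a channel output with a random dictionary is the soft covering method of Wyner (1975) and Han & Verdú (1993). The quantity in Lemma 2 appears in the bound of Hayashi (2011), and Parizi et al. (2017) find exact exponents for standard random codes. We need a bound of the same order for all input laws, which Lemma 2 provides. The comparison with an erasure channel in the proof of Lemma 3 is known (Polyanskiy & Wu, 2017; Makur & Polyanskiy, 2018), and we include its short proof.

## 7. Conclusion

We have determined the exponent of the minimax regret against Markov predictors under substitution noise, for every smooth loss, noise level and ratio $(\ln n)/d$. One approximate matching algorithm attains it for all orders. For the Hamming loss, our bounds match when $\beta\ge\beta_{\rm Ham}$, and we have not determined the exponent below that ratio. Other open questions are whether a polynomial-time algorithm can attain $F$, and what replaces $F$ for larger alphabets and other channels.

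# Appendix

## A. Proof of Lemma 2

*Proof.* The function $e^{-D\psi(s)}\omega^{1+s}$ is the kernel of the noise operator $T_{\rho_s}$, where $\rho_s=1-2\delta_s\ge\rho$. Let $g=T_{\rho_s}P$ and $p=TP=T_{\rho/\rho_s}g$. The left side of the lemma equals $e^{D\psi(s)}\,\mathbb E_{Z\sim g}\,p(Z)^{-s}$.

For $t>0$, let $g_t=g\,\mathbf 1[p\le t]$, and let $\pi_t=\mathbb E_zg_t=\Pr_{Z\sim g}[p(Z)\le t]$. The operator $T_{\rho/\rho_s}$ has a nonnegative kernel and nonnegative eigenvalues, and it fixes constants. Hence

$$t\,\pi_t\ \ge\ \mathbb E_z[g_t\,p]\ \ge\ \mathbb E_z[g_t\,T_{\rho/\rho_s}g_t]\ \ge\ \pi_t^2,$$

which gives $\pi_t\le t$. Since $p\ge(1-\rho)^D$ everywhere,

$$\mathbb E_{Z\sim g}\,p^{-s}\le\mathbb E_{Z\sim g}\max\{1,1/p\}\le1+\int_1^{(1-\rho)^{-D}}\frac{dv}v=1+D\ln\frac1{1-\rho}.\qquad\square$$

## B. Proof of Lemma 3

*Proof.* Let $U\sim P$ and let $Z$ be its noisy copy. Then $V(\varphi)=\mathbb E(\mathbb E[\varphi(U)\mid Z])^2$, which proves the first claim.

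Consider a single bit $X$ with mean $m$ and noisy copy $Y$. Every function of a bit is affine, and $\operatorname{Var}Y=1-\rho^2m^2\ge\operatorname{Var}X$. Therefore

$$\operatorname{Var}\mathbb E[X\mid Y]=\frac{\rho^2(\operatorname{Var}X)^2}{\operatorname{Var}Y}\le\rho^2\operatorname{Var}X.$$

Let $\mathcal G$ be generated by any clean or noisy coordinates other than the $i$th. Given $\mathcal G$, the variable $\mathbb E[\varphi\mid\mathcal G,U_i]$ is affine in $U_i$. Applying the last inequality conditionally gives

$$\mathbb E(\mathbb E[\varphi\mid\mathcal G,Z_i])^2\le\rho^2\,\mathbb E(\mathbb E[\varphi\mid\mathcal G,U_i])^2+(1-\rho^2)\,\mathbb E(\mathbb E[\varphi\mid\mathcal G])^2.$$

We apply this to one coordinate at a time and obtain $V(\varphi)\le\mathbb E_A\|\Pi_A\varphi\|^2_{L^2(P)}$. Here the random set $A$ contains each coordinate independently with probability $\rho^2$, and $\Pi_A$ is the orthogonal projection onto the functions of $U_A$.

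The range of $\Pi_A$ is spanned by the $\chi_S$ with $S\subseteq A$. Choose an orthonormal basis of this range that extends a basis of the span of those with $S\in\mathcal S$. All but at most $\#\{S\subseteq A:S\notin\mathcal S\}$ of its elements are orthogonal to every $\varphi_k$. By Bessel's inequality,

$$\sum_k\|\Pi_A\varphi_k\|^2_{L^2(P)}\le\#\{S\subseteq A:S\notin\mathcal S\}.$$

The lemma follows because $\Pr[S\subseteq A]=\rho^{2|S|}$. □

## C. Proof of Lemma 4

*Proof.* **The case $s\le1$.** Let $\mathcal C$ consist of the empirical densities of $N$ strings, so that $|\mathcal C|\le2^{DN}$. Given $P$, draw the strings independently from $P$. Call their empirical density $Q$, and put $p=TP$ and $q=TQ$.

Split $\omega=\omega'+\omega''$, where $\omega'=\omega\,\mathbf 1[\omega(u,z)\le Np(z)]$, and split $p$ and $q$ accordingly. Pointwise,

$$(\sqrt p-\sqrt q)^2\le\frac{(p-q)^2}{p+q}\le\frac{2(p'-q')^2}p+2(p''+q'').$$

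Over the draw, $q'$ has mean $p'$ and variance at most $\mathbb E_{U\sim P}\,\omega'^2/N$, while $q''$ has mean $p''$. Hence

$$\mathbb E\,H^2(p,q)\le4\,\mathbb E_{U\sim P}\mathbb E_z\min\Big\{\omega,\frac{\omega^2}{Np}\Big\}\le4N^{-s}\,\mathbb E_{U\sim P}\mathbb E_z\frac{\omega^{1+s}}{p^s}\le cD\gamma,$$

where the last step is Lemma 2. Some draw attains this bound.

**The case $s>1$.** Let $\mathcal S=\{S:\rho^{2|S|}>\gamma\}$. The assumption says that $\gamma^{-1/s}\sum_S\rho^{2|S|/s}\le N$. Therefore

$$|\mathcal S|\le N,\qquad\sum_{S\notin\mathcal S}\rho^{2|S|}\le\gamma^{1-1/s}\sum_S\rho^{2|S|/s}\le\gamma N.\tag{7}$$

We first prove a local packing bound. Suppose that $r^2\ge2^{17}\gamma$, and that the densities $p_i=TP_i$, $1\le i\le M$, have all pairwise Hellinger distances in $(r/4,r]$. We claim that

$$M\le M_0:=2\cdot2^{DN}\Big(5\sqrt{2^DN/\gamma}\Big)^N.\tag{8}$$

Let $\bar P$ be the average of the $P_i$, and let $\bar p=T\bar P$. Take $V$ and $(\varphi_k)$ from Lemma 3 for the density $\bar P$. Let $\Pi$ be the projection in $L^2(\bar P)$ onto the span of $\{\chi_S:S\in\mathcal S\}$. For $u$ in the support of $\bar P$,

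$$(I-\Pi)(\Delta_u/\bar P)=\sum_k\varphi_k(u)\varphi_k.$$

Since $V$ is a nonnegative quadratic form, some empirical density $Q_i$ of $N$ draws from $P_i$ satisfies

$$e_i:=V\Big((I-\Pi)\frac{Q_i-P_i}{\bar P}\Big)\le\frac1N\,\mathbb E_{U\sim P_i}V\Big(\sum_k\varphi_k(U)\varphi_k\Big).$$

Averaging over $i$ turns $U$ into a draw from $\bar P$, under which the $\varphi_k$ are orthonormal. By Lemma 3 and Eq. 7, the average of the $e_i$ is at most $\sum_kV(\varphi_k)/N\le\gamma$. The average of $\|P_i/\bar P\|^2_{L^2(\bar P)}$ is at most $2^D$, because $P_i\le2^D$. By Markov's inequality, at least half of the indices satisfy both

$$e_i\le4\gamma\qquad\text{and}\qquad\|P_i/\bar P\|^2_{L^2(\bar P)}\le4\cdot2^D.$$

Label each such index by $Q_i$ and by the at most $N$ orthonormal coordinates of $\Pi(P_i/\bar P)$, quantised to intervals of length $\sqrt{\gamma/N}$. There are at most $M_0/2$ labels.

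Suppose that $i\ne j$ share a label. The triangle inequality for the seminorm $\sqrt V$ gives

$$\mathbb E_z\frac{(p_i-p_j)^2}{\bar p}=V\Big(\frac{P_i-P_j}{\bar P}\Big)\le\big(\sqrt\gamma+\sqrt{e_i}+\sqrt{e_j}\big)^2\le25\gamma.$$

Where $p_i+p_j\ge\bar p/128$, we have $(\sqrt{p_i}-\sqrt{p_j})^2\le128(p_i-p_j)^2/\bar p$. Elsewhere,

$$(\sqrt{p_i}-\sqrt{p_j})^2\le\bar p/128\le(\sqrt{\bar p}-\sqrt{p_i})^2/32.$$

Convexity of $H^2$ gives $H^2(\bar p,p_i)\le r^2$. Hence $H^2(p_i,p_j)\le3200\gamma+r^2/32\le r^2/16$, a contradiction. This proves Eq. 8.

Now take any set of noisy densities $TP$ with diameter at most $r$. A maximal $r/4$-separated subset splits it into at most $M_0$ parts of diameter at most $r/2$. Start from $r=\sqrt2$ and repeat while $r^2\ge2^{17}\gamma$, which takes $\mathcal O(1+\ln(1/\gamma))$ steps. Choosing one density from each final part gives $\mathcal C$. □

## D. Proof of Theorem 5

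### D.1. Reduction to planted words

Adding a function of $x_t$ to the loss does not change the regret. For a smooth loss we may therefore assume $\Phi(0)=\Phi'(0)=0$, so that $\lambda m^2/2\le\Phi(m)\le\Lambda m^2/2$. For the Hamming loss we may assume $\Phi(m)=|m|/2$. We call $-L$ the gain.

Let $G(u,y)=P(u)+y\,\theta(u)$ be a random density on $\{\pm1\}^{d-1}\times\{\pm1\}$, and let $M=\lfloor n/(2d+1)\rfloor$. Starting at position 1, the clean sequence consists of $M$ blocks, which are independent given $G$. Each block is a word $(v,u,vy)$ of length $d+1$, followed by $d$ uniform bits. Here $(u,y)\sim G$, and $v$ is an independent uniform bit. All bits outside the blocks are uniform. The minimax regret is at least the smallest average regret under this distribution.

**The comparator.** For $z=(z_1,z')\in\{\pm1\}\times\{\pm1\}^{d-1}$, define

$$B(z)=\sum_{t=1}^n\mathbb E\big[\omega(\mathbf x_{t-d}^{t-1},z)\mid G\big],\qquad A(z)=\sum_{t=1}^n\mathbb E\big[x_t\,\omega(\mathbf x_{t-d}^{t-1},z)\mid G\big].$$

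Given $G$, the Markov predictor that responds optimally to the mean $A(z)/B(z)$ has expected gain $\mathbb E_z[B\,\Phi(A/B)]$. The best Markov predictor for the realised sequence gains at least as much on average.

A window of $d+1$ bits meets at most one word. Unless the window is that word, it misses one of the two ends, and then its law depends on $G$ only through $P$. Hence $B$ depends only on $P$, and

$$A(z)=M\rho\,z_1\,T\theta(z')+A_0(z),\tag{9}$$

where $A_0$ depends only on $P$. If $P\equiv1$, then $A_0=0$ and $B=n$.

**The learner.** Let $J$ be the Kullback–Leibler divergence of the law of $\mathbf Z_1^n$ from uniform, and let $m_t=\mathbb E[x_t\mid(Z_\tau)_{\tau<t}]$. The chain rule and Pinsker's inequality give $\rho^2\sum_t\mathbb E\,m_t^2\le2J$. Any learner gains at most $\sum_t\mathbb E\,\Phi(m_t)$. This is at most $cJ$ for a smooth loss and at most $c\sqrt{nJ}$ for the Hamming loss.

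A noisy word can be generated from a noisy copy $(\tilde u,\tilde y)$ of $(u,y)$ as $(v',\tilde u,v'\xi\tilde y)$, where $v'$ is uniform and $\xi$ is an independent noise sign. This procedure maps uniform inputs to uniform outputs. By data processing and the chain rule,

$$J\le\sum_{i=1}^M\mathbb E\,\mathrm{KL}\big(T\,\mathbb E[G\mid\mathcal D_i]\,\big\|\,1\big),\tag{10}$$

where $\mathcal D_i$ consists of $i-1$ draws from $TG$, independent given $G$.

It therefore suffices to find a law for $G$, a sequence $\gamma=\gamma_d$ and a constant $\kappa>0$ such that, for large $d$,

$$\text{(i)}\ \ \mathbb E\,\mathbb E_z\frac{A^2}B\ge n\gamma\,e^{-o(d)},\qquad\text{(ii)}\ \ J\le n\gamma\,e^{-\kappa d}.$$

These imply $R(n,d)\ge n\gamma\,e^{-o(d)}$. Likewise, (ii) together with

$$\text{(iii)}\ \ \mathbb E\,\mathbb E_z|A|\ge n\sqrt\gamma\,e^{-o(d)}$$

implies $R_{\rm Ham}(n,d)\ge n\sqrt\gamma\,e^{-o(d)}$.

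### D.2. A hidden dictionary

Let $N=\lceil e^{\nu d}\rceil$. Draw $w_j=(u_j,y_j)$ uniformly and independently for $1\le j\le N$, and set

$$G=\frac12+\frac1{2N}\sum_{j=1}^N\Delta_{w_j},\qquad\gamma=N^{-s}e^{d\psi(s)}.$$

We use two choices of parameters:

- **Case A:** $0<s<1$ and $\nu=\psi'(s)$.
- **Case B:** $s=1$ and $\psi'(1)<\nu<h(\alpha_1)$.

In both cases we assume $\beta<(1+s)\nu-\psi(s)$. Then there is an $\epsilon>0$ such that $n\gamma/N\le e^{-4\epsilon d}$ for large $d$.

**Condition (i).** We have $T\theta=\frac1{2N}\sum_jy_j\,\omega(u_j,\cdot)$. Averaging the square of Eq. 9 over the signs $y_j$ gives

$$\mathbb E\,\mathbb E_z\frac{A^2}B\ge\frac{M^2\rho^2}{4N}\,\mathbb E\,\mathbb E_z\frac{\omega(u_1,z')^2}{B(z)}.$$

Round $t$ contributes $\frac12+\frac1{2N}\sum_j\omega_t(u_j,z)$ to $B$, where

$$\omega_t(u,z)=\prod_{i\in I_t}(1+\rho\,u[i]\,z_{i+k_t}).$$

Here $I_t$ is the possibly empty set of coordinates of $u$ that lie in the context. For nonempty $I_t$, the shift $k_t$ equals 1 exactly in the $M$ rounds that end a word.

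Condition on the signs $\zeta_i=u_1[i]\,z_{i+1}$. This fixes $\omega=\omega(u_1,z')$ and leaves $z$ uniform. If $k_t\ne1$, the pairs $\{i+1,i+k_t\}$ form a forest, so the products $z_{i+1}z_{i+k_t}$ are independent uniform signs. Thus $\omega_t(u_1,z)$ has conditional mean one. The terms with $j\ge2$ also have conditional mean one. Hence $\mathbb E[B\mid\zeta]\le n+M\omega/N$, and Jensen's inequality gives

$$\mathbb E\,\mathbb E_z\frac{A^2}B\ge\frac{M^2\rho^2}{8n}\,\mathbb E\min\{\omega,\omega^2/N\}.\tag{11}$$

By Eq. 6, a uniform pair of strings lies at distance $\lfloor\delta_sd\rfloor$ with probability $\pi_*$, and then has weight $\omega_*$, where

$$\pi_*=e^{-d((1+s)\psi'(s)-\psi(s))+o(d)},\qquad\omega_*=e^{d\psi'(s)+o(d)}.$$

In both cases $\pi_*\min\{\omega_*,\omega_*^2/N\}=\gamma\,e^{o(d)}$. Since $M=ne^{-o(d)}$, Eq. 11 proves (i).

**Condition (iii) in Case B with $\nu>\beta_1$.** The number $K$ of strings $u_j$ at distance $\lfloor\delta_1d\rfloor$ from $z'$ is binomial with mean $N\pi_*\to\infty$. By the symmetry of the signs and Khintchine's inequality,

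$$\mathbb E\,\mathbb E_z|A|\ge M\rho\,\mathbb E\,\mathbb E_z|T\theta|\ge\frac{M\rho\,\omega_*}{2N}\,\mathbb E\sqrt{K/3}=n\sqrt\gamma\,e^{o(d)}.$$

**Condition (ii).** For densities $p,p_0$ on $\{\pm1\}^d$ with $p_0\ge1/2$,

$$\mathrm{KL}(p\,\|\,p_0)\le(d+1)\,\mathbb E_z\min\{(p-p_0)^2,|p-p_0|\}.\tag{12}$$

Indeed, put $x=(p-p_0)/p_0$. The divergence equals $\mathbb E_z[p_0((1+x)\ln(1+x)-x)]$. The inner factor is at most $x^2$ and at most $|x|\max\{1,\ln(1+x)\}$, and $1+x\le2^{d+1}$.

Fix $i$, and let $\mu$ be the posterior density of $w_1$ given $\mathcal D_i$. By symmetry, $\mu=\mathbb E[\frac1N\sum_j\Delta_{w_j}\mid\mathcal D_i]$. Thus $T\,\mathbb E[G\mid\mathcal D_i]=1+g/2$, where $g=T(\mu-1)$. By Eq. 10 and Eq. 12, it suffices to show that $\mathbb E\,\mathbb E_z\min\{g^2,|g|\}$ is exponentially smaller than $\gamma$, uniformly in $i$.

We split $T=T'+T''$ into convolution operators with kernels $\omega'$ and $\omega''$, and split $g=g'+g''$ accordingly. Jensen's inequality and the independence of the $w_j$ give

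$$\mathbb E\|g'\|_2^2\le\mathbb E\Big\|T'\Big(\frac1N\sum_j\Delta_{w_j}-1\Big)\Big\|_2^2\le\frac{\|\omega'\|_2^2}N.\tag{13}$$

For fixed $w_2,\dots,w_N$, write $p_w\ge1/2$ for the value of $TG$ when $w_1=w$.

*Case A.* Let $\omega'=\omega\,\mathbf 1[\omega\le Ne^{-\epsilon d}]$. Since $\mathbb E_z\,\omega^{1+s}=e^{d\psi(s)}$,

$$\|\omega'\|_2^2/N\le\gamma\,e^{-(1-s)\epsilon d},\qquad\|\omega''\|_1\le\gamma\,e^{s\epsilon d}.$$

Let $p_0$ be the average of $p_w$ over $w$. Then $|p_w-p_0|\le\max\{\omega(w,\cdot),1\}/N$. Eq. 12 and the inequality $\min\{x^2,|x|\}\le|x|^{1+s}$ give $\mathrm{KL}(p_w\|p_0)\le2(d+1)\gamma/N$. Because the $w_j$ are independent,

$$I(w_1;\mathcal D_i)\le I(w_1;\mathcal D_i\mid w_2,\dots,w_N)\le2(d+1)\,n\gamma/N\le2(d+1)\,e^{-4\epsilon d}.$$

Pinsker's inequality now gives $\mathbb E\|\mu-1\|_1\le2\sqrt{d+1}\,e^{-2\epsilon d}$. We also have $\min\{g^2,|g|\}\le4g'^2+2|g''|$ and $\|g''\|_1\le\|\omega''\|_1\|\mu-1\|_1$. With Eq. 13, these yield

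$$\mathbb E\,\mathbb E_z\min\{g^2,|g|\}\le4\gamma\,e^{-(1-s)\epsilon d}+4\sqrt{d+1}\,\gamma\,e^{-\epsilon d},$$

which proves (ii).

*Case B.* Since $\nu<h(\alpha_1)$, we can choose $\alpha<\alpha_1$ with $2\alpha\ln(1/\rho)>\nu-\psi(1)$. Then $\rho^{2\alpha d}$ is exponentially smaller than $\gamma$. Let $T'$ be the restriction of $T$ to Fourier degrees below $\alpha d$. Eq. 13 gives

$$\mathbb E\|g'\|_2^2\le\frac1N\sum_{|S|<\alpha d}\rho^{2|S|}=\gamma\,\Pr[\mathrm{Bin}(d,\alpha_1)<\alpha d],$$

which is exponentially smaller than $\gamma$. Also $\|g''\|_2^2\le\rho^{2\alpha d}\|\mu\|_2^2$, so it remains to bound $\mathbb E\|\mu\|_2^2$ by a constant.

By convexity, it suffices to do this for the posterior that is also conditioned on $w_2,\dots,w_N$. Let $\ell_w=p_w^{\otimes(i-1)}$ be the likelihood. The expected squared norm of this posterior is

$$\mathbb E_w\int\frac{\ell_w^2}{\mathbb E_{w'}\ell_{w'}}\le\mathbb E_{w,w'}\int\frac{\ell_w^2}{\ell_{w'}}=\mathbb E_{w,w'}\big(1+\chi^2(p_w\|p_{w'})\big)^{i-1}.$$

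Moreover,

$$\chi^2(p_w\|p_{w'})\le\frac{2\,\|\omega(w,\cdot)-\omega(w',\cdot)\|_2^2}{4N^2}\le\frac{(1+\rho^2)^d}{N^2}=\frac\gamma N.$$

Hence $\mathbb E\|\mu\|_2^2\le e^{n\gamma/N}\le e$, which proves (ii).

### D.3. A hidden polynomial

Fix $\alpha\in(0,1/2]$ and $0<\epsilon<h(\alpha)$. Let

$$k=\lfloor\alpha d\rfloor,\qquad K=\binom{d-1}k,\qquad\gamma=\min\{\rho^{2k},\,Ke^{-\epsilon d}/n\}.$$

For a vector $\sigma$ of $K$ signs, let $\theta_\sigma=(4dK)^{-1/2}\sum_{|S|=k}\sigma_S\chi_S$. By Hoeffding's inequality and a union bound, a uniform $\sigma$ has $\|\theta_\sigma\|_\infty>1$ with probability at most $2^de^{-2d}\le1/2$. Draw $\sigma$ uniformly subject to $\|\theta_\sigma\|_\infty\le1$. Set $P\equiv1$ and $\theta=\sqrt\gamma\,\rho^{-k}\theta_\sigma$. Then $G$ is a density and $T\theta=\sqrt\gamma\,\theta_\sigma$.

We have $\mathbb E_z|\theta_\sigma|\ge\mathbb E_z\theta_\sigma^2=1/(4d)$, so Eq. 9 gives both (i) and (iii).

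Each draw from $TG$ has divergence at most $\gamma$ from uniform, so $I(\sigma;\mathcal D_i)\le n\gamma$. The prior of $\sigma$ has divergence at most $\ln2$ from uniform. Its posterior therefore has expected divergence at most $n\gamma+\ln2$ from uniform. Subadditivity of entropy and Pinsker's inequality give

$$\mathbb E\sum_S\big(\mathbb E[\sigma_S\mid\mathcal D_i]\big)^2\le2(n\gamma+\ln2).$$

Bounding each divergence in Eq. 10 by the $\chi^2$-divergence, we obtain

$$J\le n\gamma\,\frac{n\gamma+1}K\le n\gamma\,\big(e^{-\epsilon d}+1/K\big),$$

which proves (ii). In this construction,

$$\frac1d\ln(n\gamma)\to\min\{\beta-2\alpha\ln(1/\rho),\ h(\alpha)-\epsilon\}.\tag{14}$$

### D.4. Matching the bounds

We first order the critical ratios. The inequalities $\beta_0<\beta_1$ and $\beta_2<\beta_3$ follow from $\delta_1<\delta$ and $\alpha_1<1/2$. Next, $\beta_1=2\psi'(1)-\psi(1)$ and $\beta_2=2h(\alpha_1)-\psi(1)$. By Jensen's inequality,

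$$\psi'(1)\le\ln\frac{1+3\rho^2}{1+\rho^2}\le\psi(1)+\frac{\rho^2(1-\rho^2)}{(1+\rho^2)^2}<\psi(1)+2\alpha_1\ln\frac1\rho=h(\alpha_1).$$

Hence $\beta_1<\beta_2$.

Theorem 1 bounds the upper exponent of $R(n,d)$ by $(\beta+\psi(s))/(1+s)$ for every $s\ge0$. We match this bound in each regime.

**The range $\beta<\beta_1$.** Choose $s_0\in[0,1)$ with $\ln2-h(\delta_{s_0})=\max\{\beta,\beta_0\}$. By Eq. 6, the upper bound at $s_0$ is $F(\beta)$. Every $s\in(s_0,1)$ is admissible in Case A and gives the lower exponent $\beta-s\psi'(s)+\psi(s)$. This tends to $F(\beta)$ as $s\downarrow s_0$.

**The range $\beta_1\le\beta<\beta_2$.** The upper bound at $s=1$ is $F(\beta)$, and $\psi'(1)\le F(\beta)<h(\alpha_1)$. Every $\nu\in(F(\beta),h(\alpha_1))$ is admissible in Case B and gives the lower exponent $\beta-\nu+\psi(1)$. This tends to $F(\beta)$ as $\nu\downarrow F(\beta)$.

**The range $\beta_2\le\beta<\beta_3$.** Take $\alpha\in[\alpha_1,1/2)$ from the definition of $F$, and choose $s\ge1$ with $\rho^{2/s}=\alpha/(1-\alpha)$. Then $\psi(s)=s\,h(\alpha)-2\alpha\ln(1/\rho)$, so the upper bound is $h(\alpha)$. Eq. 14 matches it as $\epsilon\downarrow0$.

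**The range $\beta\ge\beta_3$.** The upper bound tends to $\ln2$ as $s\to\infty$. Eq. 14 with $\alpha=1/2$ matches it as $\epsilon\downarrow0$.

This proves the theorem for smooth losses.

For the Hamming loss, Corollary 1.1 gives the upper exponent $(\beta+F(\beta))/2$. Suppose that $\beta\ge\beta_{\rm Ham}$. Convexity of $\psi$ on $[0,1]$ gives $\psi'(1)\ge\psi(1)$, so $\beta_{\rm Ham}\ge\beta_1$. If $\beta<\beta_2$, every $\nu$ used above satisfies $\nu>F(\beta)\ge\beta_1$, so (iii) holds in Case B. If $\beta\ge\beta_2$, then (iii) holds by Appendix D.3. In both cases $R_{\rm Ham}(n,d)\ge\sqrt{n\cdot n\gamma}\,e^{-o(d)}$, and the exponent of $n\gamma$ can be taken arbitrarily close to $F(\beta)$. □
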